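\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wsc}{\hat w^{\mathrm{SC}}}
\newcommand{\wf}{\hat w^{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{An $R^2$ Law for Synthetic Control and\\ Long-Only Portfolios in Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthetic control weights and long-only minimum variance portfolios solve the same least squares problem on the simplex. Using the factor structure appears to help in the first application but not in the second. We explain both findings by one number, the $R^2$ of the oracle residual on the common factors. We work with serially independent Gaussian idiosyncratic errors and a diversified oracle weight, and the number of units may grow exponentially in a small power of the number of periods $T$. For arbitrary loadings with $R^2$ bounded away from zero, least squares with $T$ periods has asymptotically the same excess risk as the observed-factor estimator with $R^2T$ periods. If the loadings also have a Gaussian dispersion sufficiently above their standard error, the smallest excess risk attainable by any estimator on the simplex is $R^2$ times that of least squares. For a portfolio whose minimum variance stays away from zero, $R^2\to1$. The sample covariance matrix is then equivalent to factor and shrinkage estimators, as Jagannathan and Ma (2003) found empirically, and under dispersion it is efficient among all estimators. In a homoskedastic one-factor model with very many units and a loading distribution with edge exponent $a$, the sharp ratio becomes $\sqrt{R^2}\,a/(a+1)$.
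\end{abstract}

\section{Introduction}

Many economic predictions are convex combinations of a large number of series, with weights learned from a short sample. The synthetic control method (SCM) builds the counterfactual of a treated unit in this way (Abadie and Gardeazabal, 2003; Abadie, Diamond, and Hainmueller, 2010). An investor who minimizes sample variance without short sales solves the same program with a target of zero. In both cases the series share a few common factors, and least squares on the simplex makes no use of this structure.

The two literatures disagree on whether that matters. In the simulations of Liao, Shi, and Zheng (2025), SCM is clearly beaten by their relaxation method, by ridge, and by a factor-based estimator. Jagannathan and Ma (2003) study 500 stocks with 60 monthly observations and find the opposite. Once short sales are banned, factor models and shrinkage bring almost no improvement over the singular sample covariance matrix. Liao, Shi, and Zheng (2025) point out the link between the two problems and the lack of theory for the non-negativity constraints. Their guarantee is that the excess risk is $o_p(1)$. Least squares has this property too, so it does not tell us when least squares can be improved, or by how much.

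This paper answers that question in a factor model with $J$ units, $T$ periods, serially independent Gaussian idiosyncratic errors, and a diversified oracle weight. Let $\kappa$ be the population $R^2$ from regressing the residual of the best convex combination on the factors. Theorem~\ref{t:law} shows, for arbitrary loadings with $\kappa$ bounded away from zero, that least squares with $T$ periods performs like the factor-model estimator with $\kappa T$ periods. The ratio of the two excess risks tends to one. This holds whether the excess risk is near $1/T$ or near $1/\sqrt T$, and $J$ may be far larger than $T$.

Theorem~\ref{t:eff} compares least squares with all estimators on the simplex, including those that observe the factors and know the error covariance. It assumes in addition that the loadings are randomly dispersed around a given configuration, on a scale that may vanish but is sufficiently above their standard error. Then no estimator has excess risk below $\kappa$ times that of least squares, and the factor-model estimator attains this bound.

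These results reconcile the two literatures. A long-only investor cannot hedge the market factor, so $\kappa\to1$ and there is nothing to gain at first order. A treated unit inside the convex hull of many donors leaves a residual that is mostly its own noise, so $\kappa\to0$. Theorem~\ref{t:law} then shows that shrinkage toward the factor model matches SCM with an arbitrarily small fraction of the data. Theorem~\ref{t:edge} measures the further gain available when loadings cluster instead of being dispersed. In a homoskedastic one-factor model with very many units, where a fraction $x^a$ of the loadings lies within $x$ of the best possible value, the sharp ratio is $\sqrt\kappa\,a/(a+1)$. An exact group corresponds to $a\downarrow0$.

\medskip

The proofs contain two main ideas. First, we reduce each estimator to a single Gaussian perturbation of the oracle problem, with an error that is small relative to the excess risk. The order of the excess risk is unknown in general, but Stein's identity shows that it controls the number of active weights, and this suffices. Second, we use three exchangeable copies of the loading matrix to show that the excess risk is quadratic in the noise level under dispersion. Neither step identifies the active set.

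\medskip

Several strands of work are related. Fan, Zhang, and Yu (2012) give the standard theoretical account of Jagannathan and Ma (2003), an upper bound of order $\sqrt{(\log J)/T}$ on the excess risk. Ferman (2021) proves consistency of SCM with many donors. Hirshberg (2021) derives localized upper bounds, and his proof sketch uses a Gaussian approximation of the criterion that is related to ours. Upper bounds, however, cannot rank estimators. Clarke, de Silva, and Thorley (2011), Gunther, Kercheval, and Sowunmi (2026), and Kercheval and Sowunmi (2026) characterize the long-only portfolio for a given factor covariance matrix. Kondor, Papp, and Caccioli (2017) calculate its estimation error for independent assets by the replica method.

The closest work on exact risk is Han (2023), who reduces convex-constrained least squares to a Gaussian sequence model when the design is isotropic and the true coefficient satisfies the constraint. Loureiro et al.\ (2021) allow correlated designs in the proportional regime. We borrow the idea of a sequence model. In our problem the design has factors of arbitrary strength, the constraint is misspecified, and the excess risk vanishes at a rate that depends on the loadings. Meyer and Woodroofe (2000) relate Stein's identity to the size of an active set, and Pouliot and Xie (2022) do so for SCM. Theorem~\ref{t:eff} is in the spirit of Le Cam's (1953) theorem that superefficiency is exceptional. To our knowledge, the comparisons of excess risk proved here are new.

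\textbf{Organization.} Section~\ref{s:setup} describes the model and the estimators. Section~\ref{s:theory} states the $R^2$ law and the efficiency bound. Section~\ref{s:edge} treats clustered loadings. All theorems are proved in the appendix.

\section{Setup}\label{s:setup}

We start with notation. The simplex is $\Delta_J=\{w\in\mathbb R^J:w\ge0,\ 1_J'w=1\}$. The symbol $\|\cdot\|_p$ is the $L_p$-norm of a vector, and $\|\cdot\|_2$ is also the spectral norm of a matrix. For positive semi-definite $A$, let $\|h\|_A^2=h'Ah$. The extreme eigenvalues are $\phi_{\min}$ and $\phi_{\max}$. The $j$th row of a matrix $D$ is $D_j$, and $x_\pm=\max(\pm x,0)$. The constants $\underline c,\bar c>0$ do not depend on $T$, and $\lesssim$ hides such a constant. Limits are taken as $T\to\infty$. Unless stated otherwise, every model parameter may depend on $T$.

\subsection{Model}

For $t=1,\dots,T$ we observe a target $y_{0t}$ and a vector $y_t\in\mathbb R^J$ of donors, generated by
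\[
y_t=\Lambda f_t+u_t,\qquad y_{0t}=\lambda_0'f_t+u_{0t}.
\]
The $r\ge1$ factors are normalized by $\E f_tf_t'=I_r$. The errors have $\E u_tu_t'=\Psi$ and $\E u_{0t}^2=\sigma_0^2$, and $f_t,u_t,u_{0t}$ are mutually orthogonal. Stacking the periods as rows gives $Y,y_0,F,U,u_0$. The \emph{portfolio problem} is the case $y_{0t}=0$, with $y_t$ the centered returns.

Put $B=\Lambda-1_J\lambda_0'$ and $\Sigma=BB'+\Psi$. The out-of-sample risk of $w\in\Delta_J$ is
\[
R(w)=\E(w'y_t-y_{0t})^2=w'\Sigma w+\sigma_0^2.
\]
The \emph{oracle weight} $w^*$ minimizes $R$ over $\Delta_J$. By its first-order condition, the \emph{excess risk} satisfies
\[
\cE(w):=R(w)-R(w^*)\ge\|w-w^*\|_\Sigma^2 .
\]
Let $b=B'w^*$, $d=\|b\|_2$ and $q=\|w^*\|_\Psi$. The oracle risk and its systematic share are
\[
\rho^2=R(w^*)=d^2+q^2+\sigma_0^2,\qquad \kappa=d^2/\rho^2 .
\]
Thus $\kappa$ is the $R^2$ of $w^{*\prime}y_t-y_{0t}$ on $f_t$. The target need not lie in the convex hull of the donors. The distance from $\lambda_0$ to the hull of the donor loadings is a lower bound for $d$.

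\subsection{Estimators}

Let $P$ be the orthogonal projection onto the columns of $F$. Let $\hat\Psi$ be a positive semi-definite estimate of $\Psi$ that depends only on the residuals $(I-P)Y$. We allow $\hat\Psi=\Psi$. Define
\[
Q_0(w)=T^{-1}\|Yw-y_0\|_2^2,\qquad Q_1(w)=T^{-1}\|P(Yw-y_0)\|_2^2+w'\hat\Psi w .
\]
For $\alpha\in[0,1]$, let $\hat w_\alpha$ be any minimizer of $Q_\alpha=(1-\alpha)Q_0+\alpha Q_1$ over $\Delta_J$.

The estimator $\wsc:=\hat w_0$ is SCM, or the long-only portfolio based on the sample covariance matrix. The \emph{factor estimator} $\wf:=\hat w_1$ regresses each series on the observed factors and minimizes the implied risk. With one factor and diagonal $\hat\Psi$ it is the single-index estimator of Sharpe (1963), and intermediate values of $\alpha$ give the shrinkage of Ledoit and Wolf (2003). When the factors are latent, $\wf$ is an infeasible benchmark.

\section{Asymptotic Theory}\label{s:theory}

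\subsection{Conditions}

The dimension enters the conditions through $\ell=r+\log J$.

\begin{assumption}[Factors and errors]\label{a:dgp}\mbox{}
\begin{enumerate}
\item[(a)] The $u_t$ are i.i.d.\ $N(0,\Psi)$, independent of $(F,u_0)$, and $\underline c\le\phi_{\min}(\Psi)\le\phi_{\max}(\Psi)\le\bar c$.
\item[(b)] $\|F'F/T-I_r\|_2=O_p(\sqrt{r/T})$, $\|F'u_0/T\|_2=O_p(\sigma_0\sqrt{r/T})$, and $u_0'u_0/T-\sigma_0^2=O_p(\sigma_0^2\sqrt{r/T})$.
\item[(c)] $\|\hat\Psi-\Psi\|_2=O_p(\sqrt{\ell/T})$.
\end{enumerate}
\end{assumption}

Part (a) permits heteroskedasticity and correlation across donors. Part (b) permits non-Gaussian and serially dependent factors. Part (c) holds for the diagonal matrix of residual variances when $\Psi$ is diagonal, and it plays no role for $\wsc$.

\begin{assumption}[Dimension and diversification]\label{a:dim}
$\rho\le\bar c$, $\ell^7/(T\rho^2)\to0$, and $\ell^4\|w^*\|_2^2\to0$.
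\end{assumption}

When $\rho$ is bounded away from zero, the second condition allows $\log J=o(T^{1/7})$. The third asks the oracle to spread over an effective number of units much larger than $\ell^4$. There is no other restriction on the loadings. In particular, we assume no groups, no sparsity, no factor strength, and no gap between active and inactive units.

\subsection{The Value of the Factor Structure}

For $g\sim N(0,\Psi)$ and a noise level $\ep>0$, define the \emph{perturbed oracle}
\[
w_\ep=\argmin_{w\in\Delta_J}\{R(w)-2\ep g'w\}.
\]
Let $M(\ep)=\E\,\cE(w_\ep)$, and let $K(\ep)$ be the expected number of positive entries of $w_\ep$. Set
\[
\kappa_\alpha=\kappa+(1-\alpha)^2(1-\kappa),
\]
so that $\kappa_0=1$ and $\kappa_1=\kappa$.

\begin{thm}[The $R^2$ law]\label{t:law}
Let Assumptions~\ref{a:dgp} and \ref{a:dim} hold, and let $\alpha\in[0,1]$ be a deterministic sequence with $\kappa_\alpha\ge\underline c$.
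\begin{enumerate}
\item[(i)] $\cE(\hat w_\alpha)\big/M\big(\rho\sqrt{\kappa_\alpha/T}\big)\to_p1$.
\item[(ii)] Let $\check w_\alpha$ be the same estimator computed from the first $\lceil\kappa_\alpha T\rceil$ periods, and let Assumption~\ref{a:dgp} also hold for this subsample. Then $\cE(\check w_\alpha)/\cE(\wsc)\to_p1$.
\end{enumerate}
\end{thm}

The function $M$ depends on the loadings in a complicated way, but it is common to all $\alpha$. The comparison of sample sizes therefore depends on $\kappa$ alone. With $\alpha=1$, the Pitman efficiency of least squares relative to the factor estimator is $\kappa$.

\begin{rem}
Liao, Shi, and Zheng (2025) assume that $\lambda_0$ is a convex combination of the loadings of $G$ groups, each of size at least of order $J/G$. Then $d^2\lesssim G/J$, so $\kappa\to0$ if $\sigma_0\ge\underline c$ and $G=o(J)$. Under our assumptions, Theorem~\ref{t:law} applies to each fixed $\alpha<1$, and $\hat w_\alpha$ matches SCM with a fraction $(1-\alpha)^2+o(1)$ of the data. Their setting is thus one in which SCM is very inefficient.
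\end{rem}

The portfolio problem lies at the other extreme. If all assets have loadings bounded below by a positive constant on one factor, then $\rho\ge\underline c$ and $1-\kappa=q^2/\rho^2\to0$.

\begin{cor}[The Jagannathan--Ma equivalence]\label{c:jm}
Let Assumptions~\ref{a:dgp} and \ref{a:dim} hold with $\sigma_0=0$ and $\rho\ge\underline c$. For any data-dependent $\hat\alpha\in[0,1]$,
\[
\cE(\hat w_{\hat\alpha})/\cE(\wsc)\to_p1
\qquad\text{and}\qquad
\|\hat w_{\hat\alpha}-\wsc\|_\Sigma^2/\cE(\wsc)\to_p0 .
\]
\end{cor}

Even the best shrinkage intensity, chosen with hindsight, removes only a vanishing fraction of the excess risk.

\begin{rem}
The reason is that, to first order, the simplex solution responds to one noisy vector: the sample covariances between the donors' errors and the oracle residual. The factor estimator removes the idiosyncratic part of that residual. The systematic part remains, because its sample covariance with a donor's error is an error in that donor's estimated loading. When $\kappa\to1$, both methods make the same mistake.
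\end{rem}

Normality can be dropped when the oracle risk does not vanish.

\begin{prop}\label{p:ng}
Suppose $\rho\ge\underline c$. Theorem~\ref{t:law} and Corollary~\ref{c:jm} remain true if normality in Assumption~\ref{a:dgp}(a) is replaced by the following conditions. We have $u_t=A\zeta_t$, where $A$ is $J\times J$ with $\max_j\|A_j\|_1\le\bar c$. The $\zeta_{jt}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\bar c$. Finally,
$\max_t(|f_t'b|+|u_{0t}|)=o_p\big(\sqrt T/[\ell^{3/2}\log(JT)]\big)$.
\end{prop}

\subsection{Efficiency among All Estimators}

At a single loading matrix, an estimator that guesses $w^*$ has zero excess risk. A bound for all estimators must therefore let the loadings vary.

\begin{assumption}[Dispersed loadings]\label{a:disp}
$B=B^\circ+\omega Z$, where $B^\circ$ and $\omega>0$ are deterministic and the columns of $Z$ are i.i.d.\ $N(0,\Psi)$, independent of $(F,U,u_0)$. With probability approaching one, $B$ lies in a deterministic set on which, uniformly, Assumption~\ref{a:dim} holds, $\kappa\ge\underline c$, and $\ell^4/(T\omega^2\rho^2)\to0$.
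\end{assumption}

The quantities $w^*,d,\rho,\kappa,\cE,M,K$ now refer to the realized $B$.

\begin{rem}
Take any $B^\circ$ that satisfies Assumption~\ref{a:dim} with $d$ bounded away from zero. Then Assumption~\ref{a:disp} holds whenever $\ell^2/\sqrt T\ll\omega\ll\ell^{-9/2}$. Indeed, the perturbation changes $R(w)^{1/2}$ by at most $\omega\max_j\|Z_j\|_2=o_p(\ell^{-4})$, uniformly on $\Delta_J$. The new oracle therefore has excess risk $o_p(\ell^{-4})$ under $B^\circ$. Its squared distance from the old oracle is $o_p(\ell^{-4})$, and $d$ and $\rho$ change by $o_p(1)$. For fixed $r$, the dispersion thus needs to exceed the standard error $T^{-1/2}$ only by a logarithmic factor.
\end{rem}

A \emph{procedure} is any measurable $\Delta_J$-valued function of $(Y,y_0,F,u_0)$. It may use $\lambda_0$, $\Psi$, $\sigma_0$ and the distribution of $B$. This covers simplex weights based on relaxation, penalization, principal components, nonlinear shrinkage or Bayesian methods.

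\begin{thm}[Efficiency bound]\label{t:eff}
Let Assumptions~\ref{a:dgp} and \ref{a:disp} hold, and put $K=K(\rho/\sqrt T)$.
\begin{enumerate}
\item[(i)] $\cE(\wsc)=(1+o_p(1))\,\rho^2K/T$ and $\cE(\wf)=(1+o_p(1))\,d^2K/T$.
\item[(ii)] Every sequence of procedures $\tilde w$ satisfies $\cE(\tilde w)\ge(\kappa-o_p(1))\,\cE(\wsc)$.
\end{enumerate}
\end{thm}

By (i), the factor estimator attains the bound in (ii). In the portfolio problem with $\rho\ge\underline c$ we have $\kappa\to1$, so the long-only portfolio from the sample covariance matrix is asymptotically efficient. This holds although that matrix is singular for $J>T$ and uses no knowledge of the factors.

\section{Clustered Loadings}\label{s:edge}

Theorem~\ref{t:eff} leaves room for improvement when many units have nearly the best loading. The following model gives the exact size of that improvement.

\begin{assumption}[Hard edge]\label{a:edge}
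$r=1$, $\Psi=I_J$, and $B_j=d_0+x_j$. The $x_j$ are i.i.d.\ with distribution function $x^a$ on $[0,1]$, independent of $(F,U,u_0)$. The numbers $a>0$, $d_0>0$ and $\sigma_0\ge0$ are fixed. Moreover, $N:=JT^{-(1+a)/2}\to\infty$ and $\log J=o(T^{1/3})$.
\end{assumption}

The condition $N\to\infty$ says that far more than $\sqrt T$ units lie within one standard error of the edge. For $\nu\ge1$, let $\hat w_{\alpha,\nu}$ minimize the ridge criterion $Q_\alpha(w)+(\nu-1)\|w\|_2^2$ over $\Delta_J$. Put $s_0=(d_0^2+\sigma_0^2)^{1/2}$ and $s_1=d_0$.

\begin{thm}[Exact constants at an edge]\label{t:edge}
Let Assumptions~\ref{a:dgp} and \ref{a:edge} hold.
\begin{enumerate}
\item[(i)] For $\alpha\in\{0,1\}$ and fixed $\nu\ge1$, $\sqrt{(T\log N)/2}\;\cE(\hat w_{\alpha,\nu})\to_p(a+1/\nu)s_\alpha$.
\item[(ii)] Every sequence of procedures satisfies $\sqrt{(T\log N)/2}\;\cE(\tilde w)\ge ad_0-o_p(1)$.
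\end{enumerate}
\end{thm}

The bound in (ii) is attained by $\alpha=1$ with $\nu$ diverging slowly enough. Since $\kappa\to_pd_0^2/s_0^2$ in this model, the ratio of the best attainable constant to that of $\wsc$ is the limit of
\[
\frac{a}{a+1}\sqrt\kappa .
\]
The factor structure supplies the gain $\sqrt\kappa$, and denser weights supply the gain $a/(a+1)$. For a portfolio with uniformly distributed betas, the excess risk can be halved and no more, and a ridge penalty achieves this without observing the factor. As $a\downarrow0$ the loadings collapse into a group, and the advantage of the dense weights advocated by Liao, Shi, and Zheng (2025) grows without bound.

\section{Conclusion}

Under our conditions, the cost of ignoring the factor structure on the simplex is set by the $R^2$ of the oracle residual. It is negligible for a diversified long-only portfolio exposed to the market, and large for a synthetic control whose target is inside the convex hull. With dispersed loadings and $R^2$ bounded away from zero, this is the only first-order inefficiency. With clustered loadings, dense weights bring a second gain.

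The results are asymptotic, and we have not optimized the powers of $\ell$. The lower bounds use Gaussian errors, and all results use serial independence of the donors' errors. Estimators based on estimated factors obey our lower bounds, but we do not prove that they attain them.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.} 105, 493--505.

Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict. \emph{Amer. Econ. Rev.} 93, 113--132.

Clarke, R., H. de Silva, and S. Thorley (2011). Minimum-variance portfolio composition. \emph{J. Portfolio Management} 37(2), 31--45.

Fan, J., J. Zhang, and K. Yu (2012). Vast portfolio selection with gross-exposure constraints. \emph{J. Amer. Statist. Assoc.} 107, 592--606.

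Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. \emph{J. Amer. Statist. Assoc.} 116, 1764--1772.

Gunther, N., A. Kercheval, and O. Sowunmi (2026). Understanding the long-only minimum variance portfolio. arXiv:2603.07692.

Han, Q. (2023). Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. \emph{Ann. Statist.} 51. arXiv:2201.08435.

Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Jagannathan, R. and T. Ma (2003). Risk reduction in large portfolios: Why imposing the wrong constraints helps. \emph{J. Finance} 58, 1651--1683.

Kercheval, A. and O. Sowunmi (2026). The long-only minimum variance portfolio in a one-factor market: Theory and asymptotics. arXiv:2604.09986.

Kondor, I., G. Papp, and F. Caccioli (2017). Analytic solution to variance optimization with no short positions. \emph{J. Stat. Mech.}, 123402.

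Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1, 277--330.

Ledoit, O. and M. Wolf (2003). Improved estimation of the covariance matrix of stock returns with an application to portfolio selection. \emph{J. Empirical Finance} 10, 603--621.

Liao, C., Z. Shi, and Y. Zheng (2025). A relaxation approach to synthetic control. arXiv:2508.01793.

Loureiro, B., C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a (2021). Learning curves of generic features maps for realistic datasets with a teacher-student model. \emph{NeurIPS} 34.

Meyer, M. and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 1083--1104.

Pouliot, G. A. and Z. Xie (2022). Degrees of freedom and information criteria for the synthetic control method. arXiv:2207.02943.

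Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for non-identically distributed variables with exponential moments. \emph{Trudy Inst. Mat.} (Novosibirsk) 3, 4--49.

Sharpe, W. F. (1963). A simplified model for portfolio analysis. \emph{Management Sci.} 9, 277--293.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\par}

\appendix
\section{Proof of Main Results}

Section~\ref{s:lem} studies the perturbed oracle and gives conditions under which a random quadratic program behaves like it. The following sections verify those conditions. The proof of Theorem~\ref{t:edge} is a direct calculation.

Let $k$ be the number of positive entries of $w_\ep$, and define
\[
L(w)=\cE(w)-2\ep g'(w-w^*),\qquad V(\ep)=-\E L(w_\ep).
\]
The function $V$ is non-negative and convex, and $V(0)=0$. We drop the argument $\ep$ from $M,K,V$ when it is clear. For $w\in\Delta_J$, the entries of $w_\ep-w$ sum to zero and at most $k$ of them are positive. Hence
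\begin{equation}\label{e:cone}
\|w_\ep-w\|_1\le2\sqrt k\,\|w_\ep-w\|_2\lesssim\sqrt k\,\|w_\ep-w\|_\Sigma .
\end{equation}
Assumption~\ref{a:dim} implies $\ell^7=o(T)$, which we use without comment.

\subsection{Technical Lemmas}\label{s:lem}

\begin{lem}\label{l:stein}
Let $\Psi$ be as in Assumption~\ref{a:dgp}(a). For every $\ep>0$:
\begin{enumerate}
\item[(i)] $\ep V'(\ep)=V+M$ and $K-1-r\le(V+M)/(2\ep^2)\le K-1$.
\item[(ii)] $M\lesssim\ep\sqrt\ell$, $K\lesssim\ell+\sqrt\ell/\ep$, and $K\lesssim\ell+\ell M/\ep^2$.
\item[(iii)] $\Var\cE(w_\ep)\lesssim\ell K\ep^4$ and $\Var L(w_\ep)\le4\ep^2M$.
\end{enumerate}
If Assumption~\ref{a:dim} holds and $\ep\asymp\rho/\sqrt T$, then
\begin{equation}\label{e:orders}
\ell^3\ep^2=o(M),\qquad K\lesssim\ell M/\ep^2,\qquad K\ell^3=o(T).
\end{equation}
\end{lem}

\begin{proof}
The minimizer $w(\theta)$ of $R(w)-2\theta'w$ is the projection of $\Sigma^{-1}\theta$ onto $\Delta_J$ in the norm $\|\cdot\|_\Sigma$. It is Lipschitz and piecewise affine, and its support $S$ is locally constant at almost every $\theta$. Let the columns of $\Pi$ be a basis of the vectors supported on $S$ whose entries sum to zero. The first-order condition is $\Pi'(\Sigma w-\theta)=0$, so the Jacobian is $H=\Pi(\Pi'\Sigma\Pi)^{-1}\Pi'$. It vanishes outside $S\times S$ and satisfies
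\[
H\preceq\Sigma^{-1},\quad H\Sigma H=H,\quad H\Sigma w=H\theta,\quad \tr(H\Sigma)=|S|-1,\quad 0\le\tr(B'HB)\le r .
\]

(i) The envelope theorem gives $\ep V'(\ep)=2\ep\,\E g'(w_\ep-w^*)=V+M$. By Stein's identity this equals $2\ep^2\E\tr(H\Psi)$. Now substitute $\Psi=\Sigma-BB'$.

(ii) Since $\|w_\ep-w^*\|_1\le2$, we have $V+M\le4\ep\E\|g\|_\infty\lesssim\ep\sqrt\ell$. With (i), this gives the first two bounds. Since $1\le k\le J$, Gaussian tails give, for a large constant $C$,
\begin{equation}\label{e:kg}
\E(k\|g\|_\infty^2)\le C\ell K+J\,\E(\|g\|_\infty^2-C\ell)_+\lesssim\ell K .
\end{equation}
By \eqref{e:cone} and the Cauchy--Schwarz inequality, $\E g'(w_\ep-w^*)\lesssim\sqrt{\ell KM}$. Thus $K\lesssim\ell+\sqrt{\ell KM}/\ep$, which implies the third bound.

(iii) The gradient of $\cE(w_\ep)$ with respect to $g$ is $2\ep H\Sigma w_\ep=2\ep^2Hg$. The Gaussian Poincar\'e inequality bounds the variance by $4\ep^4\E g'H\Psi Hg\le4\ep^4\E g'Hg\lesssim\ep^4\E(k\|g\|_\infty^2)$, and \eqref{e:kg} applies. The gradient of $L(w_\ep)$ is $-2\ep(w_\ep-w^*)$, and the same inequality gives the second bound.

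For \eqref{e:orders}, note that $k\ge\|w_\ep\|_2^{-2}$. By Jensen's inequality, $K\gtrsim(\|w^*\|_2^2+M)^{-1}$. Suppose $M\lesssim\ell^3\ep^2$ along a subsequence. Then $\ell^4M\lesssim\ell^7/T\to0$, so $K/\ell^4\to\infty$. But (ii) gives $K\lesssim\ell^4$, a contradiction. This proves the first claim. The other two follow from (ii) and Assumption~\ref{a:dim}.
\end{proof}

\begin{lem}\label{l:master}
Let $\Psi$ be as above, let Assumption~\ref{a:dim} hold, and let $\ep\asymp\rho/\sqrt T$. Suppose $\hat w$ minimizes over $\Delta_J$ a random function of the form
\[
Q(w)=Q(w^*)+2(\Sigma w^*-\ep g+a_1+a_2)'(w-w^*)+\|w-w^*\|_{\hat\Sigma}^2 ,
\]
where $g\sim N(0,\Psi)$ and, uniformly in $h\in\mathbb R^J$,
\begin{align}
\|a_1\|_\infty&=o_p(\ep\ell^{-3/2}),\tag{C1}\\
|a_2'h|&\le O_p(\ep\sqrt\ell)\,\|h\|_\Sigma,\tag{C2}\\
\big|\|h\|_{\hat\Sigma}-\|h\|_\Sigma\big|&\le O_p(\sqrt{\ell/T})\,(\|h\|_1+\|h\|_\Sigma).\tag{C3}
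\end{align}
Then
\[
\cE(\hat w)=M+o_p(M),\quad Q(w^*)-Q(\hat w)=V+o_p(M),\quad \|\hat w-w_\ep\|_\Sigma^2=o_p(M).
\]
\end{lem}

No independence among $g,a_1,a_2,\hat\Sigma$ is required.

\begin{proof}
Put $h_1=w_\ep-w^*$ and $h_2=\hat w-w_\ep$. Both satisfy \eqref{e:cone}. By Markov's inequality, $k=O_p(K)$ and $\|h_1\|_\Sigma=O_p(\sqrt M)$. From (C1), (C2) and \eqref{e:orders},
\begin{equation}\label{e:lin}
|(a_1+a_2)'h_i|\le o_p(\sqrt M/\ell)\,\|h_i\|_\Sigma .
\end{equation}
Apply (C3) to the vectors $h_i/\|h_i\|_\Sigma\pm h_j/\|h_j\|_\Sigma$, whose $L_1$-norms are $O(\sqrt k)$. Since $\sqrt{k\ell/T}=o_p(1/\ell)$, polarization gives
\begin{equation}\label{e:quad}
|h_i'(\hat\Sigma-\Sigma)h_j|\le o_p(1/\ell)\,\|h_i\|_\Sigma\|h_j\|_\Sigma,\qquad i,j\in\{1,2\}.
\end{equation}
Consider the remainder
\[
\delta(w)=Q(w)-Q(w^*)-L(w)=2(a_1+a_2)'(w-w^*)+(w-w^*)'(\hat\Sigma-\Sigma)(w-w^*).
\]
By \eqref{e:lin} and \eqref{e:quad}, $\delta(w_\ep)=o_p(M)$. Let $\Gamma=L(\hat w)-L(w_\ep)$. Optimality of $w_\ep$ gives $\Gamma\ge\|h_2\|_\Sigma^2$. Optimality of $\hat w$ gives
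\[
\Gamma\le|\delta(\hat w)-\delta(w_\ep)|\le o_p(\sqrt M/\ell)\sqrt\Gamma+o_p(1)\,\Gamma .
\]
Hence $\Gamma=o_p(M/\ell^2)$ and $\delta(\hat w)=o_p(M)$. This proves the third claim. Also,
\[
|\ep g'h_2|\lesssim\ep\|g\|_\infty\sqrt{k\Gamma}=O_p(\ell\sqrt M)\sqrt\Gamma=o_p(M).
\]
Therefore $\cE(\hat w)-\cE(w_\ep)=\Gamma+2\ep g'h_2=o_p(M)$, and $Q(w^*)-Q(\hat w)=-L(w_\ep)+o_p(M)$. By Lemma~\ref{l:stein}(iii) and \eqref{e:orders}, both $\cE(w_\ep)$ and $L(w_\ep)$ have variance $o(M^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{lem}\label{l:load}
Let $\Psi$ be as above, let Assumption~\ref{a:dim} hold with $\kappa\ge\underline c$, and let $\eta\asymp T^{-1/2}$. Let $D=\tilde ZA+C$, where $\tilde Z$ has i.i.d.\ $N(0,\Psi)$ columns, $A$ is independent of $\tilde Z$, and
\[
\|A'A/\eta^2-I_r\|_2=o_p(\ell^{-2}),\qquad \max_j\|C_j\|_2=o_p(\rho\ell^{-3/2}/\sqrt T).
\]
Then the risk function with loadings $B+D$ satisfies the conditions of Lemma~\ref{l:master} with $\ep=\eta d$.
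\end{lem}

\begin{proof}
Given $A$, row $j$ of $\tilde ZA$ is $N(0,\Psi_{jj}A'A)$, and $A'\tilde Z'w^*$ is $N(0,q^2A'A)$. Thus $\max_j\|D_j\|_2=O_p(\sqrt{\ell/T})$ and $\|D'w^*\|_2=O_p(\rho\sqrt{r/T})$. Since $\|D'h\|_2\le\max_j\|D_j\|_2\|h\|_1$, (C3) holds. Half the gradient at $w^*$ is
\[
\Sigma w^*+\tilde ZAb+Cb+DD'w^*+BD'w^* .
\]
The last term satisfies (C2), and the two before it satisfy (C1). Finally, $\tilde ZAb=-\|Ab\|_2\,g$ with $g\sim N(0,\Psi)$, and $\|Ab\|_2=\ep(1+o_p(\ell^{-2}))$. Its difference from $-\ep g$ satisfies (C1).
\end{proof}

\subsection{Proof of Theorem~\ref{t:law}}

On the simplex, $Yw-y_0=Xw-u_0$ with $X=FB'+U$. We verify the conditions of Lemma~\ref{l:master} for $Q_\alpha$ with $\ep=\rho\sqrt{\kappa_\alpha/T}$.

\emph{Step 1: the quadratic part.} It is
\[
\|h\|_{\hat\Sigma}^2=T^{-1}\|FB'h+PUh\|_2^2+(1-\alpha)T^{-1}\|(I-P)Uh\|_2^2+\alpha\|h\|_{\hat\Psi}^2 .
\]
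We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $\Xi$ has $T$ independent isotropic rows of bounded sub-Gaussian norm, then for any set $\mathcal S$,
\[
\E\sup_{x\in\mathcal S}\big|\|\Xi x\|_2-\sqrt T\|x\|_2\big|\lesssim\E\sup_{x\in\mathcal S}|\gamma'x|,\qquad\gamma\sim N(0,I).
\]
Taking $\mathcal S=\{\Psi^{1/2}h:\|h\|_1\le1\}$ gives $|T^{-1/2}\|Uh\|_2-\|h\|_\Psi|\le O_p(\sqrt{\ell/T})\|h\|_1$. The projection $P$ has rank at most $r$ and is independent of $U$. By a union bound, the largest column norm of $PU$ is $O_p(\sqrt\ell)$, so $\|PUh\|_2\le O_p(\sqrt\ell)\|h\|_1$.

With Assumption~\ref{a:dgp}(b,c), it follows that $T^{-1/2}\|FB'h+PUh\|_2$ equals $\|B'h\|_2$ up to the error allowed in (C3). Likewise $T^{-1/2}\|(I-P)Uh\|_2$ and $\|h\|_{\hat\Psi}$ both equal $\|h\|_\Psi$ up to that error. The triangle inequality in $\mathbb R^3$ gives (C3). This step does not use Assumption~\ref{a:dim}.

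\emph{Step 2: the linear part.} Put $v=Uw^*-u_0$ and $e=Fb+(1-\alpha)v$. Half the gradient at $w^*$ is
\begin{equation}\label{e:grad}
T^{-1}BF'(Fb+v)+\alpha T^{-1}U'Pv+\alpha\hat\Psi w^*+T^{-1}U'e .
\end{equation}
Assumption~\ref{a:dgp} gives $\|F'v/T\|_2=O_p(\rho\sqrt{r/T})$, and hence $\|Pv\|_2=O_p(\rho\sqrt r)$. The first term of \eqref{e:grad} is therefore $Bb$ plus a vector satisfying (C2). The second has sup-norm $O_p(\rho\ell/T)$ and satisfies (C1). The third is $\alpha\Psi w^*$ plus a vector satisfying (C2), because $\|w^*\|_2\lesssim\rho$.

\emph{Step 3: the Gaussian term.} Put $z=Uw^*/q$, $p=\Psi w^*/q$ and $\tilde U=U-zp'$. Then $z\sim N(0,I_T)$. The rows of $\tilde U$ are i.i.d.\ $N(0,\Psi-pp')$, and $\tilde U$ is independent of $(z,F,u_0)$, hence of $e$. With an independent $z_0\sim N(0,1)$,
\[
g:=-\tilde U'e/\|e\|_2+z_0p\sim N(0,\Psi).
\]
(If $e=0$, use a fixed unit vector in place of $e/\|e\|_2$.) We obtain
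\[
T^{-1}U'e=-T^{-1}\|e\|_2\,g+T^{-1}(z'e+z_0\|e\|_2)\,p .
\]
Expanding $e=Fb-(1-\alpha)u_0+(1-\alpha)qz$ gives
\[
\|e\|_2^2/T=\kappa_\alpha\rho^2+O_p(\rho^2\sqrt{r/T}),\qquad z'e/T=(1-\alpha)q+O_p(\rho/\sqrt T).
\]
In particular $\|e\|_2/T=\ep(1+o_p(\ell^{-2}))$. Since $|p'h|\le\|h\|_\Psi$, the vector $T^{-1}U'e$ equals $(1-\alpha)\Psi w^*-\ep g$ up to terms satisfying (C1) and (C2). The leading terms of \eqref{e:grad} add up to $\Sigma w^*-\ep g$, and Lemma~\ref{l:master} proves (i).

The argument is unchanged if $\ep$ is multiplied by $1+o(\ell^{-2})$. For $T'=\lceil\kappa_\alpha T\rceil$ we have $\sqrt{\kappa_\alpha/T'}=T^{-1/2}(1+O(1/T))$. Thus $\cE(\check w_\alpha)$ and $\cE(\wsc)$ both equal $(1+o_p(1))M(\rho/\sqrt T)$, which proves (ii).\qed

\subsection{Proof of Corollary~\ref{c:jm} and Proposition~\ref{p:ng}}

Steps 1 and 2 above use only moment and sub-Gaussian tail bounds. They remain valid in the setting of the proposition, with $A'$ in place of $\Psi^{1/2}$. When $\rho\ge\underline c$, Step 3 can be replaced as follows.

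Let $m=Fb-(1-\alpha)u_0$, so that $U'e=U'm+(1-\alpha)U'Uw^*$. We have $q=o(\ell^{-2})$ and $\ep\asymp T^{-1/2}$. Bernstein's inequality gives
\[
\|T^{-1}U'Uw^*-\Psi w^*\|_\infty=O_p(q\sqrt{\ell/T})=o_p(\ep\ell^{-3/2}).
\]
Also $\|m\|_2/T=\ep(1+o_p(\ell^{-2}))$. It suffices to find $g\sim N(0,\Psi)$ with
\begin{equation}\label{e:couple}
\big\|U'm/\|m\|_2+g\big\|_\infty=o_p(\ell^{-3/2}).
\end{equation}
For Gaussian errors, take $g=-U'm/\|m\|_2$.

Otherwise we use a theorem of Sakhanenko (1984). Let $X_t$ be independent and centered with $\E|X_t|^3\exp(|X_t|/\tau)\le\tau\E X_t^2$, and let $s^2=\sum_t\E X_t^2$. Then $\sum_tX_t$ can be coupled with $G\sim N(0,s^2)$ so that $\E\exp(c|\sum_tX_t-G|/\tau)\le1+s/\tau$, where $c>0$ is universal.

Condition on $(F,u_0)$ and apply this, independently for each $j$, to $X_t=m_t\zeta_{jt}$ with $\tau$ a large multiple of $\|m\|_\infty$. As $s/\tau\le\sqrt T$, a union bound yields $\gamma\sim N(0,I_J)$ with
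\[
\max_j\Big|\sum_tm_t\zeta_{jt}-\|m\|_2\gamma_j\Big|=O_p\big(\|m\|_\infty\log(JT)\big).
\]
The rows of $A$ have bounded $L_1$-norm, so $g=-A\gamma$ satisfies \eqref{e:couple}. This extends Theorem~\ref{t:law}.

Now let $\sigma_0=0$. Then $m=Fb$ for every $\alpha$, and $\kappa_\alpha=1+o(\ell^{-4})$. In both settings, $Q_0$ and $Q_1$ satisfy the conditions of Lemma~\ref{l:master} with the same $g$ and with $\ep=\rho/\sqrt T$. Conditions (C1)--(C3) are preserved by random convex combinations, so the lemma also applies to $Q_{\hat\alpha}$. Its first and third conclusions give the corollary.\qed

\subsection{Proof of Theorem~\ref{t:eff}}

Assumption~\ref{a:dim} forces $J\to\infty$. We may therefore add the requirement $\max_j\|Z_j\|_2\lesssim\sqrt\ell$ to the set in Assumption~\ref{a:disp}. On that set,
\begin{equation}\label{e:shrink}
\max_j\|Z_j\|_2/(\omega T)=o(\rho\ell^{-3/2}/\sqrt T),\qquad 1/(T\omega^2)=o(\ell^{-4}).
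\end{equation}
The preceding results hold along every sequence of loadings from these sets. They therefore hold uniformly, and we may apply them conditionally on $B$. Put $\ep_0=d/\sqrt T$.

\emph{Step 1: the posterior plug-in.} The data available to a procedure are equivalent to $(X,F,u_0)$. Let $W=(F'F+\omega^{-2}I_r)^{-1}$. Gaussian conjugacy gives the posterior mean
\[
\bar B=(X'F+\omega^{-2}B^\circ)W=B+D,\qquad D=U'FW-\omega^{-1}ZW .
\]
Given the data, $D$ is centered Gaussian with $\mathrm{Cov}(D_i,D_j)=\Psi_{ij}W$. Let $\bar w$ minimize $w'\bar\Sigma w$ over $\Delta_J$, where $\bar\Sigma=\bar B\bar B'+\Psi$. By Assumption~\ref{a:dgp}(b) and \eqref{e:shrink}, Lemma~\ref{l:load} applies given $B$, with $\tilde Z=U'$, $A=FW$ and $\eta=T^{-1/2}$. Hence
\begin{equation}\label{e:bayes}
\cE(\bar w)=(1+o_p(1))M(\ep_0).
\end{equation}
In particular $R(\bar w)=O_p(\rho^2)$, by Lemma~\ref{l:stein}(ii).

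\emph{Step 2: no procedure improves on $\bar w$.} Put $h=\tilde w-\bar w$ and $\bar b=\bar B'\bar w$. Both are functions of the data. We have $\Sigma\bar w=\bar\Sigma\bar w-D\bar b-BD'\bar w$, and $h'\bar\Sigma\bar w\ge0$ by optimality. Thus
\[
R(\tilde w)-R(\bar w)=\|h\|_\Sigma^2+2h'\Sigma\bar w\ge\|h\|_\Sigma^2-2h'D\bar b-2\|h\|_\Sigma\|D'\bar w\|_2 .
\]
Given the data, $D'\bar w\sim N(0,\|\bar w\|_\Psi^2W)$ and $h'D\bar b\sim N(0,\|h\|_\Psi^2\,\bar b'W\bar b)$. Since $\|W\|_2=O_p(1/T)$, we get in turn
\[
\|D'\bar w\|_2=O_p(\rho\sqrt{r/T}),\qquad\|\bar b\|_2=O_p(\rho),\qquad|h'D\bar b|\le O_p(\rho/\sqrt T)\|h\|_\Sigma .
\]
Minimizing over $\|h\|_\Sigma$ gives $R(\tilde w)-R(\bar w)\ge-O_p(r\rho^2/T)$. By \eqref{e:orders} and \eqref{e:bayes},
\begin{equation}\label{e:lower}
\cE(\tilde w)\ge(1-o_p(1))M(\ep_0).
\end{equation}

\emph{Step 3: $V$ and $M$ agree.} Fix $c>0$, and put $\eta=c/\sqrt T$ and $\varrho=1-\eta^2/(2\omega^2)$. With independent copies $Z^{(0)},\dots,Z^{(3)}$ of $Z$, define
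\[
B^{(i)}=B^\circ+\omega\big(\sqrt\varrho\,Z^{(0)}+\sqrt{1-\varrho}\,Z^{(i)}\big),\qquad i=1,2,3 .
\]
Each has the law of $B$. Let $w^{(i)}$, $d_i$ and $\cE_i$ be the objects belonging to $B^{(i)}$, and let $M_i,V_i$ be its functions $M,V$ at $\eta d_i$. For $j\ne i$,
\[
B^{(j)}=B^{(i)}+\omega\sqrt{1-\varrho^2}\,\tilde Z-(1-\varrho)(B^{(i)}-B^\circ),
\]
where $\tilde Z$ is a copy of $Z$ independent of $B^{(i)}$. Here $\omega^2(1-\varrho^2)=\eta^2(1-\eta^2/(4\omega^2))$ and $(1-\varrho)\omega=c^2/(2\omega T)$. By \eqref{e:shrink}, Lemmas~\ref{l:master} and \ref{l:load} apply given $B^{(i)}$. Their first two conclusions read
\[
\cE_i(w^{(j)})=M_i+o_p(M_i),\qquad \cE_j(w^{(i)})=V_i+o_p(M_i).
\]
Exchange $i$ and $j$ in the first relation and compare it with the second. With $\bar M=\max_iM_i$, we find
\[
M_j=V_i+o_p(\bar M)\qquad\text{for all }i\neq j .
\]
Any two of $M_1,M_2,M_3$ are thus close to the $V$ of the third index. It follows that $M_i/\bar M\to_p1$ and $V_i/\bar M\to_p1$ for each $i$. Returning to $B$, we have shown that $V(c\ep_0)/M(c\ep_0)\to_p1$ for each fixed $c>0$.

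\emph{Step 4: $M$ is quadratic.} The function $\varphi(c)=V(c\ep_0)/V(\ep_0)$ is convex and non-decreasing. By Step 3 and Lemma~\ref{l:stein}(i), $c\varphi'(c)/\varphi(c)\to_p2$. Every subsequence has a further subsequence along which this holds almost surely for all rational $c>0$, and we work along it. For rational $c_1$ and $c_2=(1+\delta)c_1$, convexity gives
\[
(c_2-c_1)\varphi'(c_1)\le\varphi(c_2)-\varphi(c_1)\le(c_2-c_1)\varphi'(c_2).
\]
Every limit point of $\varphi(c_2)/\varphi(c_1)$ is therefore $1+2\delta+O(\delta^2)$. Multiplying along a geometric grid and letting $\delta\downarrow0$ gives $\varphi(c)\to c^2$ for all $c>0$. By convexity, $\varphi$ and $\varphi'$ converge locally uniformly, and so does
\[
M(c\ep_0)/V(\ep_0)=c\varphi'(c)-\varphi(c)\to c^2 .
\]
Take $c=1$ and $c=\kappa^{-1/2}\in[1,\underline c^{-1/2}]$. At $\ep=\rho/\sqrt T$ we obtain $M(\ep_0)=(\kappa+o_p(1))M(\ep)$ and $V(\ep)/M(\ep)\to_p1$. Lemma~\ref{l:stein}(i) and \eqref{e:orders} then give $M(\ep)=(1+o_p(1))\ep^2K$. Part (i) follows from Theorem~\ref{t:law}, and part (ii) from \eqref{e:lower}.\qed

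\subsection{Proof of Theorem~\ref{t:edge}}

In this model
\begin{equation}\label{e:floor}
R(w)-s_0^2=2d_0x'w+(x'w)^2+\|w\|_2^2\ge0 .
\end{equation}
There are $(1+o_p(1))J^{1/(1+a)}$ units with $x_j\le J^{-1/(1+a)}$. Weighting them equally shows that
\[
R(w^*)-s_0^2=O_p(N^{-1/(1+a)}T^{-1/2})=o_p\big((T\log N)^{-1/2}\big).
\]
Hence $\kappa\to_pd_0^2/s_0^2$, and it suffices to study \eqref{e:floor} in place of $\cE$.

\emph{Step 1: the units near the threshold.} Let $g\sim N(0,I_J)$ be independent of $x$, and let $\ep$ be deterministic with $\ep\sqrt T\to s\in(0,\infty)$. With $\phi$ the standard normal density, let $\tau>0$ be the unique solution of
\[
J\,\Gamma(a+1)\Big(\frac{\ep}{d_0\tau}\Big)^a\frac{\phi(\tau)}{\tau}=\frac{\nu\tau}{\ep}.
\]
Then $\phi(\tau)\tau^{-a-2}\asymp1/N$, so $\tau/\sqrt{2\log N}\to1$. Put $\varsigma=\ep/\tau$, $n=\nu/\varsigma\to\infty$, and
\[
\chi_j=d_0x_j/\varsigma,\qquad \xi_j=(\ep g_j-d_0x_j-\ep\tau)/\varsigma .
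\]
Since $g_j=\tau+(\xi_j+\chi_j)/\tau$, the density of $(\xi_j,\chi_j)$ is
\begin{equation}\label{e:dens}
\frac nJ\,\frac{\chi^{a-1}}{\Gamma(a)}\exp\Big\{-\xi-\chi-\frac{(\xi+\chi)^2}{2\tau^2}\Big\},\qquad \xi\in\mathbb R,\quad0<\chi<d_0/\varsigma .
\end{equation}
Let $\psi$ have polynomial growth and vanish outside $\{2\xi+\chi>0\}$. On that region $\xi+\chi>\chi/2$, so dominated convergence applies to both $\psi$ and $\psi^2$. Chebyshev's inequality then gives
\begin{equation}\label{e:lln}
\frac1n\sum_j\psi(\xi_j,\chi_j)\to_p\int_0^\infty\!\!\int_{\mathbb R}\psi(\xi,\chi)\frac{\chi^{a-1}}{\Gamma(a)}\exp(-\xi-\chi)\,d\xi\,d\chi .
\end{equation}
For $w^\circ_j=(\xi_j)_+/n$ and $\pi_j=(2\xi_j+\chi_j)_+$, this yields
\begin{equation}\label{e:mom}
1_J'w^\circ\to_p1,\qquad n\|w^\circ\|_2^2\to_p2,\qquad \chi'w^\circ\to_pa,\qquad\|\pi\|_2^2=O_p(n).
\end{equation}
By conditioning, these statements also hold for random $\ep$ that is independent of $(g,x)$ and satisfies $\ep\sqrt T\to_ps$.

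\emph{Step 2: part (i).} Write $Yw-y_0=(d_0F-u_0)+(Fx'+U)w$. Let $e=d_0F-u_0$ if $\alpha=0$, and $e=P(d_0F-u_0)$ if $\alpha=1$. Use Step 1 with $\ep=\|e\|_2/T$ and $g=-U'e/\|e\|_2$, so that $s=s_\alpha$.

We have $e'F/T=d_0+O_p(T^{-1/2})$. Step 1 of the proof of Theorem~\ref{t:law} applies with $x$ in place of $B$. Moreover $\ell/T=o_p(\varsigma)$, because $\log J=o(T^{1/3})$. Hence, uniformly on $\Delta_J$ and up to an additive constant, the criterion equals
\[
2d_0x'w-2\ep g'w+(x'w)^2+\nu\|w\|_2^2+o_p(1)\{(x'w)^2+\|w\|_2^2+\varsigma\}.
\]
Divide by $\varsigma$ and use $1_J'w=1$. Up to another constant, this becomes
\[
\Phi(w)+o_p(1)\{1+\Phi(w)\},\qquad \Phi(w)=n\|w-w^\circ\|_2^2+2\sum_jw_j(\xi_j)_-+(x'w)^2/\varsigma .
\]
By \eqref{e:mom}, $\Phi(w^\circ/1_J'w^\circ)=o_p(1)$. So the minimizer $\hat w=\hat w_{\alpha,\nu}$ has $\Phi(\hat w)=o_p(1)$. In particular, $n\|\hat w\|_2^2\to_p2$ and $(x'\hat w)^2=o_p(\varsigma)$.

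Next, $0\le\chi_j-\min(\chi_j,\pi_j)\le2(\xi_j)_-$ and $w_j^\circ(\xi_j)_-=0$. Therefore
\[
|\chi'(\hat w-w^\circ)|\le\|\pi\|_2\|\hat w-w^\circ\|_2+2\sum_j\hat w_j(\xi_j)_-=o_p(1).
\]
Substituting in \eqref{e:floor} gives $R(\hat w)-s_0^2=2\varsigma(a+1/\nu+o_p(1))$. Since $\varsigma\sqrt{2T\log N}\to_ps_\alpha$, part (i) follows.

\emph{Step 3: part (ii).} Use Step 1 with $\nu=1$, $\ep=d_0/\|F\|_2$ and $g=-U'F/\|F\|_2$, so that $s=d_0$. Now $\xi_j$ is an affine function of the regression coefficient of donor $j$ on $F$. It is observable and sufficient for $x_j$.

Given the data, the $\chi_j$ are independent, with densities proportional to \eqref{e:dens} at $\xi=\xi_j$. This family has a monotone likelihood ratio and is stochastically decreasing in $\xi$. At a fixed $\xi$ it converges to the Gamma$(a,1)$ law. Fix $m>0$, and let $a_m$ be the mean of $\min(\chi,m)$ under that law. Then
\[
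\min_{j:\,\xi_j\le m}\E[\min(\chi_j,m)\mid\text{data}]\ge a_m-o_p(1).
\]

If $n\|\tilde w\|_2^2>2a$, then \eqref{e:floor} already exceeds $2a\varsigma$. Consider the complementary event, which is determined by the data. By \eqref{e:lln}, there are $n(\exp(-m)+o_p(1))$ units with $\xi_j>m$. By the Cauchy--Schwarz inequality, they carry total weight at most $\sqrt{2a\exp(-m)}+o_p(1)$. The conditional variance of $\sum_j\tilde w_j\min(\chi_j,m)$ is at most $2am^2/n\to_p0$. Hence, on this event,
\[
\chi'\tilde w\ge a_m\big(1-\sqrt{2a\exp(-m)}\big)-o_p(1).
\]
Since $m$ is arbitrary and $a_m\uparrow a$, both cases give $R(\tilde w)-s_0^2\ge2\varsigma(a-o_p(1))$. As $\varsigma\sqrt{2T\log N}\to_pd_0$, this proves (ii).\qed

\end{document}
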